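\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The resolution limit of power-law latent features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a noisy data matrix whose latent variances decay as $m^{-\alpha}$, only some number $K$ of latent features exceed the Baik--Ben Arous--P\'ech\'e threshold. We determine how much of the remaining hierarchy the data can certify, in the latent feature model of Fleig, for $\alpha>1/2$ and $K$ large but small against the matrix dimensions. The power law can be verified rank by rank down to rank $m$ if and only if $m=o(K\log^{2/\alpha}K)$. At the critical depth the data determine exactly one band of Fourier modes of the profile of latent variances. The number of latent features whose existence the data can prove has the sharp threshold
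$\frac{2\alpha}{2\alpha-1}\Gamma(2-1/\alpha)^2\,K\,(\log K/\pi)^{2/\alpha}$.
One test on the covariance eigenvalues attains all these limits, and no procedure using the full matrix exceeds them.
\end{abstract}

\maketitle

\section{Introduction}
A power-law covariance spectrum is often read as evidence for a very large number of latent dimensions, for instance in neural populations~\cite{stringer}. Most of these dimensions lie below the noise, and different estimators have led to different conclusions about them~\cite{pospisil}. Fleig~\cite{fleig} introduced a generative model for such data and derived self-consistent equations for its spectrum. The first open direction named in that work is to find how many samples and features are needed, at a given noise level, to resolve a hypothesised power law.

Existing theory addresses neighbouring questions. A single feature produces an outlier only above the Baik--Ben Arous--P\'ech\'e (BBP) threshold~\cite{bbp,bgn}. A fixed number of weaker features cannot be detected with vanishing error, although linear spectral statistics have some power~\cite{omh,dobriban}. Many weak features can be told apart from pure noise~\cite{ke}. A bounded population spectrum can be estimated in the weak or Wasserstein sense~\cite{elkaroui,kong}, but consistency in this sense says nothing about features that are a vanishing fraction of the dimension or have vanishing strength. We know of no earlier result that gives the order of the depth to which a power law is resolvable.

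Here we find this depth with its sharp constant, and we characterise all limiting profiles of latent variances that the data cannot distinguish from the power law. The competing models may have any number of features, any variances, and any noise level. The limit lies beyond the BBP threshold by a power of a logarithm, and it can exceed the rank of the data matrix. The main tool is a bound on total variation distance that holds for arbitrarily many weak features.

Several ideas are borrowed. Logarithmic gains and lower bounds by moment matching are familiar from the estimation of unseen species~\cite{valiant,wuyang}; see also~\cite{fanizza} for lower bounds on estimating quantum spectra. Extremal quadratures were applied to species problems in~\cite{harris}, and band-limited extremal problems with power weights are treated in~\cite{holt}. For finitely many spikes, power sums and cycle counts are known to govern the likelihood~\cite{omh,banerjee}.

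Section~\ref{sec:model} fixes the model and states the theorems. Section~\ref{sec:score} gives an exact representation of the score and the total variation bound. Section~\ref{sec:test} turns the self-consistent equations into a test. Section~\ref{sec:band} proves the band limit, and Section~\ref{sec:bottom} deduces the thresholds. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Model and conventions}
\label{sec:model}
A \emph{hierarchy} is a finite list $H=(\sigma^2;\,v_1\ge\dots\ge v_\ell>0)$ with $\sigma\ge0$. We set $v_m=0$ for $m>\ell$. Let $P_H$ be the law of
\begin{align}
\X:=\sum_{m=1}^{\ell}\sqrt{v_m}\,u_my_m^T+\sigma\mathbf R\in\mathbb R^{T\times N},
\end{align}
where $u_m\in\mathbb R^T$, $y_m\in\mathbb R^N$ and $\mathbf R$ have independent standard Gaussian entries. The terms of the sum are called channels. The model of~\cite{fleig} is the hierarchy $H_0$ with $v_m=m^{-\alpha}$. Its parameters are unprimed, and those of a competitor $H'$ are primed. Define
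\begin{align}
n:=\sqrt{NT},\qquad \sigma_*^2:=\sigma^2+\sum_{n<m\le\ell}m^{-\alpha},\qquad K:=(n/\sigma_*^2)^{1/\alpha}.
\end{align}
The effective noise $\sigma_*^2$ includes the deep channels. Limits are taken as $n\to\infty$, and all hierarchies may depend on $n$. We assume throughout that, for fixed $\alpha>1/2$ and $c_0>0$,
\begin{align}
\label{eq:assume}
N/T\to q\in(0,\infty),\qquad K\to\infty,\qquad K=o(n),\qquad \ell\ge K^{1+c_0}.
\end{align}
For $\alpha>1$ this covers the proportional scaling of~\cite{fleig} at every fixed, finite and nonzero signal-to-noise ratio. For $\alpha\le1$ it covers the latent-rich scalings $\ell=n^a$ with $1<a<1/(1-\alpha)$, at fixed signal-to-noise ratio or without noise.

From now on we measure $\X$ in units of $\sigma_*$, so that $\sigma_*=1$. The \emph{strength} of a channel is $h_m:=nv_m$, and the BBP threshold is $h=1$. For $H_0$ we have $h_m=(K/m)^\alpha$, so $K$ counts the channels above the threshold. The critical depth is described by
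\begin{align}
\Lambda:=\frac2\pi\log K,\qquad M:=K\Lambda^{2/\alpha},\qquad t'_m:=\Lambda\sqrt{h'_m},\qquad
\nu_{H'}:=\frac1M\sum_m t_m'^{\,4}\,\delta_{t'_m}.
\end{align}
We call $\nu_{H'}$ the \emph{profile} of $H'$. Convergence of profiles means vague convergence on $[0,\infty)$. Since $t_m=(M/m)^{\alpha/2}$, the profile of $H_0$ converges to
\begin{align}
\nu_\alpha(dt):=\frac2\alpha\,t^{3-2/\alpha}\,dt .
\end{align}
Let $\cB_b$ be the set of even Schwartz functions $\varphi$ whose Fourier transform $\hat\varphi(\xi)=\int e^{-i\xi t}\varphi(t)\,dt$ has compact support in $(-b,b)$. A positive measure $\nu$ on $[0,\infty)$ of polynomial growth is \emph{admissible} if
\begin{align}
\label{eq:admissible}
\int\varphi\,d\nu=\int\varphi\,d\nu_\alpha\qquad\text{for all }\varphi\in\cB_2 .
\end{align}

\subsection{The resolution theorems}

\begin{theorem}[Band limit]
\label{thm:band}
(a) There are events $\cA$, depending on the data only through the eigenvalues of $\X^T\X$, with $P_{H_0}(\cA)\to1$ and the following property. If $\liminf P_{H'}(\cA)>0$, then every subsequence of $\nu_{H'}$ has a further subsequence that converges to an admissible measure.

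(b) For every admissible $\nu$ there are hierarchies $H'$ with $\nu_{H'}\to\nu$ and $\TV(P_{H_0},P_{H'})\to0$. If $\int t^{-4}d\nu<\infty$, they can be chosen with $\ell'/M\to\int t^{-4}d\nu$.
\end{theorem}

The same events $\cA$ serve in the next two theorems.

\begin{theorem}[Certified dimension]
\label{thm:dim}
Let
\begin{align}
\label{eq:D}
D:=c_\alpha\,K\Bigl(\frac{\log K}{\pi}\Bigr)^{2/\alpha},\qquad
c_\alpha:=\frac{2\alpha}{2\alpha-1}\,\Gamma\Bigl(2-\frac1\alpha\Bigr)^2 .
\end{align}
For every $\eps>0$, $\sup\{P_{H'}(\cA):\ell'\le(1-\eps)D\}\to0$. Conversely, there are hierarchies with $\ell'=(1+o(1))D$ and $\TV(P_{H_0},P_{H'})\to0$.
\end{theorem}

\begin{theorem}[Resolution rank by rank]
\label{thm:rank}
Let $1\le m_n\le\ell$, and let $\mathcal H_\eps$ be the set of hierarchies with $\max_{m\le m_n}|v'_m/v_m-1|\ge\eps$. If $m_n=o(K\log^{2/\alpha}K)$, then $\sup_{\mathcal H_\eps}P_{H'}(\cA)\to0$ for every $\eps>0$. If $m_n\ge cK\log^{2/\alpha}K$ with $c>0$, then for some $\eps>0$ and all large $n$ there are $H'\in\mathcal H_\eps$ with $\TV(P_{H_0},P_{H'})\to0$.
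\end{theorem}

\subsection{Calculation setup}
Constants $c,C>0$ do not depend on $n$. ``With high probability'' means with probability tending to one. For every fixed $C$,
\begin{align}
\label{eq:sums}
\sum_m\min(h_m^2,1)=O(K),\qquad \sum_{m\le\max(n,CM)}\min(h_m,1)=o(n).
\end{align}
The first bound uses $\alpha>1/2$. In the second, the terms $m\le n$ give $o(n)$ because $K=o(n)$. Further terms exist only if $CM>n$, and then $\ell\ge n^{1+c_0/2}$. For $\alpha>1$ they sum to $O(n(K/n)^\alpha)$. For $\alpha\le1$ they are a vanishing fraction of $\sum_{m>n}h_m\le n$.

We use two standard Gaussian estimates~\cite{vershynin}.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-a^2/2}$, all singular values of a $p\times k$ standard Gaussian matrix, $k\le p$, lie within $\sqrt k+a$ of $\sqrt p$.
\item[(G2)] For any $v_m\ge0$, with probability at least $1-2e^{-T}$,
$\|\sum_m v_m(u_mu_m^T-\I)\|\le C\,[(T\sum_m v_m^2)^{1/2}+T\max_m v_m]$.
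This is Bernstein's inequality on a net of the sphere.
\end{itemize}

Finally, for a fixed $\rho\in(0,2)$ put $\Lambda_\rho:=\Lambda\sqrt\rho$ and give a channel of strength $h<\rho$ the coordinate $x\ge0$ defined by
\begin{align}
\label{eq:x}
h=\rho\tanh^2(x/\Lambda_\rho).
\end{align}
Stronger channels have $x=\infty$. Note that $x/t\to1$ as $h\to0$. The map~\eqref{eq:x} sends the strip
\begin{align}
\label{eq:strip}
|\mathrm{Im}\,x|<\frac\pi4\Lambda_\rho=\frac{\sqrt\rho}{2}\log K
\end{align}
onto the disc $|h|<\rho$, identifying $x$ with $-x$. A wave of frequency $b$ grows to size $K^{b\sqrt\rho/2}$ in this strip. We will see that the data probe the unit disc with relative precision $1/K$, which places the edge of the band at $b=2$.

\section{Exact representation of the score}
\label{sec:score}
The first lemma shows that a deformation of weak channels is invisible if it nearly preserves their power sums. The number of channels is unrestricted.

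\begin{lemma}
\label{lem:path}
Fix $\rho>0$ and $r<1$. For $0\le s\le1$ let
$\X_s=\mathbf A+\sum_m\sqrt{h_m(s)/n}\,u_my_m^T+\sigma(s)\mathbf R$,
where the sum is finite, the functions $h_m$ are $C^1$, and $\mathbf A$ is an independent random matrix not depending on $s$. Suppose that $n\sigma(s)^2+\sum_mh_m(s)$ is constant, $\sigma(s)^2\ge\rho$ and $0\le h_m(s)\le r\rho$. Put $p_k:=\sum_m(h_m/\rho)^k$. Then for large $n$,
\begin{align}
\TV(\X_0,\X_1)\le\int_0^1\Bigl(\sum_{k\ge2}|\dot p_k|+n^{-10}\sum_m|\dot h_m|\Bigr)ds .
\end{align}
\end{lemma}

\begin{proof}
Rescale to $\rho=1$, put $v_m=h_m/n$, and split $\sigma\mathbf R=\mathbf R_1+\sqrt{\sigma^2-1}\,\mathbf R_2$ into independent Gaussian parts. With $\mathbf Q=\mathbf\Theta^T\mathbf\Theta$, the characteristic function of $\X_s$ is
\begin{align}
\phi_s(\mathbf\Theta)=\phi_{\mathbf A}(\mathbf\Theta)\,e^{-\sigma^2\tr\mathbf Q/2}\prod_m\det(\I+v_m\mathbf Q)^{-1/2}.
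\end{align}
Differentiate in $s$ and expand $(\I+v_m\mathbf Q)^{-1}$ to order $k_0=\lfloor n^{1/5}\rfloor$. The linear term cancels because the total variance is constant, and
\begin{align}
\label{eq:logder}
\frac{\dot\phi_s}{\phi_s}=\sum_{k=2}^{k_0}\frac{\dot p_k}{2kn^k}\tr(-\mathbf Q)^k
+\frac12\sum_m\dot v_mv_m^{k_0}\tr\bigl[(-\mathbf Q)^{k_0+1}(\I+v_m\mathbf Q)^{-1}\bigr].
\end{align}
Let $\mathbf H_k$ be the Wick-ordered version of $(\mathbf R_1^T\mathbf R_1)^k$. It is obtained by replacing $\mathbf R_1$ with $\mathbf R_1+i\mathbf R'$ and averaging over an independent copy $\mathbf R'$. Gaussian integration gives, for any fixed matrix $\mathbf B$,
\begin{align}
\E\bigl[\mathbf H_ke^{i\langle\mathbf\Theta,\mathbf R_1\rangle}\bigr]=(-\mathbf Q)^ke^{-\tr\mathbf Q/2},\qquad
\E\bigl[y^T\mathbf By\,e^{i\sqrt v\,u^T\mathbf\Theta y}\bigr]=\frac{\tr[\mathbf B(\I+v\mathbf Q)^{-1}]}{\det(\I+v\mathbf Q)^{1/2}} .
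\end{align}
Hence Eq.~\eqref{eq:logder} says that $\dot\phi_s=\E[\Xi_se^{i\langle\mathbf\Theta,\X_s\rangle}]$, where
\begin{align}
\label{eq:score}
\Xi_s:=\sum_{k=2}^{k_0}\frac{\dot p_k}{2k}\,\frac{\tr\mathbf H_k}{n^k}
+\frac12\sum_m\dot h_mh_m^{k_0}\,\frac{y_m^T\mathbf H_{k_0+1}y_m}{n^{k_0+1}} .
\end{align}
The score is therefore $\E[\Xi_s\mid\X_s]$. By uniqueness of Fourier transforms, the laws of $\X_1$ and $\X_0$ differ by the signed measure $\int_0^1\E[\Xi_s;\X_s\in\cdot\,]\,ds$. It remains to bound $\E|\Xi_s|$.

The $2k$ factors of $\tr(\mathbf R_1^T\mathbf R_1)^k$ form a cycle whose links are alternately shared row and column indices. By Wick's theorem, $\E(\tr\mathbf H_k)^2$ is a sum over bijections between the factors of two such cycles. Call a link broken if it is not mapped to a link of the same kind. A free summation index involves either one unbroken link or at least two broken links. A bijection with $e$ broken links thus contributes at most $(NT)^k\min(N,T)^{-e/2}$. There are $2k$ bijections with $e=0$. For $e\ge1$ there are at most $\binom{2k}{e}(2k)^e$, since the image of one factor determines the image of its unbroken arc. So for $2\le k\le k_0+1$ and large $n$,
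\begin{align}
n^{-2k}\,\E(\tr\mathbf H_k)^2\le2k+e^{4k^2/\sqrt{\min(N,T)}}-1\le3k .
\end{align}
By rotational invariance $y^T\mathbf H_ky$ has the law of $|y|^2(\mathbf H_k)_{11}$. The diagonal entries of $\mathbf H_k$ have nonnegative covariances by Wick's theorem, so $\E|y^T\mathbf H_ky|\le N\sqrt{3k}\,n^k$. Insert both bounds in Eq.~\eqref{eq:score} and use $h_m^{k_0}\le r^{k_0}$.
\end{proof}

\section{The self-consistent equation as a test}
\label{sec:test}
For $\mathrm{Im}\,z<0$ define two statistics of the data and a transform of the hierarchy,
\begin{align}
d(z):=\tr\bigl[\X^T\X(\X^T\X+nz)^{-1}\bigr],\quad
\hat\zeta(z):=\frac{(N-d)(T-d)}{n^2z},\quad
\Psi_{H'}(\zeta):=n\sigma'^2\zeta+\sum_m\frac{h'_m\zeta}{1+h'_m\zeta}.
\end{align}
In these variables the self-consistent equations of~\cite{fleig} read $d=\Psi(\hat\zeta)$. We need them with an error of order one and with no bound on the leading variances. Put $j:=\lfloor\min(N,T)/4\rfloor$, and call $H'$ \emph{tame} if $\sigma'^2+\sum_{m>j}v'_m=O(1)$. By Eq.~\eqref{eq:sums}, $H_0$ is tame.

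\begin{lemma}
\label{lem:sce}
Let $H'$ be tame and let $\mathcal Z$ be a compact subset of the lower half-plane. With high probability under $P_{H'}$, $\hat\zeta(\mathcal Z)$ lies in a fixed compact subset of the upper half-plane. Moreover, $\sup_{\mathcal Z}|d-\Psi_{H'}(\hat\zeta)|$ is bounded in probability.
\end{lemma}

The proof is in Appendix~\ref{app:sce}. We also need crude control of the singular values $s_1\ge s_2\ge\dots$ of $\X$.

\begin{lemma}
\label{lem:sv}
(a) If $\liminf P_{H'}(s_j^2\le Cn)>0$, then $H'$ is tame.

(b) If $H'$ is tame and $h'_{\lfloor K\rfloor}=O(1)$, then with high probability
\begin{align}
\label{eq:sv}
\bigl|s_m/\sqrt n-\sqrt{h'_m}\bigr|\le C\bigl(1+\sqrt{Kh'_m/n}\bigr)\qquad\text{for all }m\le j .
\end{align}
\end{lemma}

\begin{proof}
Given the $u_m$, the columns of $\X$ are independent Gaussian vectors with covariance $\mathbf C=\sigma'^2\I+\sum_mv'_mu_mu_m^T$. Let $\lambda_j(\mathbf C)$ be its $j$-th largest eigenvalue. By (G1), with high probability $s_j^2\ge N\lambda_j(\mathbf C)/16$ and $\lambda_j(\mathbf C)\ge Tv'_j/16$. In (a) it follows that $h'_j=O(1)$, and that $\lambda_j(\mathbf C)\le C$ with probability bounded below. With $S=\sum_{m>j}v'_m$, (G2) then gives $\mathbf C\succeq(\sigma'^2+S-C\sqrt S-C)\I$ with high probability. This proves (a).

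For (b), the first $\lfloor K\rfloor$ channels alone have singular values $\sqrt{nh'_m}\,(1+O(\sqrt{K/n}))$ by (G1). The remaining channels and the noise have a column covariance of bounded norm by (G2), so they contribute a matrix of norm $O(\sqrt n)$. Weyl's inequality gives Eq.~\eqref{eq:sv}.
\end{proof}

By Eq.~\eqref{eq:sums}, $\Psi_{H_0}(\zeta)=n\zeta+o(n)$ locally uniformly in the upper half-plane. Under $H_0$, Lemma~\ref{lem:sce} therefore gives $d=n\hat\zeta+o(n)$, that is,
\begin{align}
z=\hat\zeta+1/\hat\zeta-\sqrt q-1/\sqrt q+o(1)
\end{align}
in probability. The map $\zeta\mapsto\zeta+1/\zeta-\sqrt q-1/\sqrt q$ is conformal from the upper half-disc $\mathbb D_+=\{|\zeta|<1,\ \mathrm{Im}\,\zeta>0\}$ onto the lower half-plane. Let $\zeta_0$ be its inverse. The other root $1/\zeta_0$ lies in the lower half-plane, so $\hat\zeta\to\zeta_0$ locally uniformly in probability.

We define $\cA$ as the event that Eq.~\eqref{eq:sv} holds with the strengths and the constant of $H_0$, and that
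\begin{align}
|\hat\zeta-\zeta_0|\le\delta_n\quad\text{and}\quad|d-\Psi_{H_0}(\hat\zeta)|\le\log K\qquad\text{on }\mathcal Z_n .
\end{align}
Here $\delta_n\to0$ and the compact sets $\mathcal Z_n$ exhaust the lower half-plane, slowly enough that $P_{H_0}(\cA)\to1$.

Call $H'$ \emph{accepted} if $\liminf P_{H'}(\cA)>0$. An accepted hierarchy is tame by Lemma~\ref{lem:sv}(a). For any fixed $\mathcal Z$, Lemma~\ref{lem:sce} then shows that some matrix in $\cA$ also satisfies $|d-\Psi_{H'}(\hat\zeta)|\le\log K$ on $\mathcal Z$. By Rouch\'e's theorem, $\hat\zeta(\mathcal Z)$ covers any given compact subset of $\mathbb D_+$ if $\mathcal Z$ is large enough. Hence $\Delta:=\Psi_{H'}-\Psi_{H_0}$ satisfies
\begin{align}
\label{eq:key}
|\Delta|\le2\log K\qquad\text{on each compact subset of }\mathbb D_+,\text{ for large }n .
\end{align}

\section{The weight continuum and the band limit}
\label{sec:band}

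\subsection{Modes inside the band are determined}
\label{sec:inside}
In this subsection $H'$ is accepted. For every hierarchy,
\begin{align}
\label{eq:poisson}
-\mathrm{Im}\,\frac{\Psi(\zeta)}{\zeta}=\mathrm{Im}\,\zeta\,\sum_m\frac{h_m^2}{|1+h_m\zeta|^2}.
\end{align}
Taking $\zeta=i/2$ and using Eqs.~\eqref{eq:sums} and~\eqref{eq:key}, we obtain
\begin{align}
\label{eq:apriori}
\sum_m\min(h_m'^2,1)\le CK .
\end{align}
Now write $\frac{h\zeta}{1+h\zeta}=\frac{h\zeta}{1+h}+\frac{h^2\zeta(1-\zeta)}{(1+h)(1+h\zeta)}$. This expresses $\Delta$ as $a\zeta$ plus a term controlled by Eqs.~\eqref{eq:sums} and~\eqref{eq:apriori}, and evaluation at $i/2$ gives $a=O(K)$. Thus
\begin{align}
\label{eq:crude}
|\Delta(\zeta)|\le\frac{CK}{\operatorname{dist}(\zeta,(-\infty,0])},\qquad \tfrac14\le|\zeta|\le1 .
\end{align}
It follows that for every $\eps>0$ and large $n$,
\begin{align}
\label{eq:small}
|\Delta|\le K^\eps\qquad\text{on each compact subset of }\{\tfrac14<|\zeta|<1\}\setminus(-\infty,0].
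\end{align}
Indeed, average the subharmonic function $\log|\Delta|$ over a small circle of fixed radius. Equation~\eqref{eq:key} or its complex conjugate applies on all but an arbitrarily small fraction of the circle, and Eq.~\eqref{eq:crude} applies on the rest.

\begin{lemma}
\label{lem:band}
For each $b<2$ there is $\rho\in(1,2)$ with the following property. Uniformly over even entire functions $f$ of exponential type at most $b$, with $|f|\le1$ on $\mathbb R$ and $f(0)=f''(0)=0$,
\begin{align}
\sum_{h'_m\le1/4}f(x'_m)-\sum_{h_m\le1/4}f(x_m)=O(K).
\end{align}
\end{lemma}

\begin{proof}
Choose $\rho\in(1,2)$ and $\eps>0$ with $b\sqrt\rho/2\le1-2\eps$, and define the window
\begin{align}
W(x):=\sqrt{\frac{\eps}{\pi\Lambda}}\int_{-2\Lambda}^{2\Lambda}e^{-\eps(x-y)^2/\Lambda}\,dy .
\end{align}
On the strip~\eqref{eq:strip} we have $|W(x)|\le K^\eps W(\mathrm{Re}\,x)$ and $|f(x)|\le e^{b|\mathrm{Im}\,x|}\le K^{1-2\eps}$. Since $fW$ is even, $F(h):=f(x)W(x)$ is analytic in $|h|<\rho$. It is continuous on the closed disc, is $O(h^2)$ at zero, and vanishes faster than any power at $h=\rho$. Cauchy's formula gives
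\begin{align}
\sum_{h'_m<\rho}F(h'_m)-\sum_{h_m<\rho}F(h_m)=-\frac1{2\pi i}\oint_{|h|=\rho}F(h)\,\Delta(-1/h)\,\frac{dh}{h}.
\end{align}
The noise levels drop out because $F=O(h^2)$. Let $Y$ be a large constant. Where $|\mathrm{Re}\,x|\le Y\Lambda$, the point $h$ stays away from $\rho$, and Eq.~\eqref{eq:small} gives $|F\Delta|\le K$. Elsewhere Eq.~\eqref{eq:crude} gives $|\Delta|\le CK/|h-\rho|\le CKe^{2|\mathrm{Re}\,x|/\Lambda}$, while $W(\mathrm{Re}\,x)\le e^{-\eps(|\mathrm{Re}\,x|-2\Lambda)^2/\Lambda}$. So $|F\Delta|\le CK$ there too, and the integral is $O(K)$.

There are $O(K)$ channels with strength above $1/4$. For the others $x\le\Lambda$, so $0\le1-W(x)\le K^{-c}$, and Bernstein's inequality gives $|f(x)|\le Cx^4\le C\Lambda^4h^2$. By Eqs.~\eqref{eq:sums} and~\eqref{eq:apriori}, removing $W$ costs $O(K)$.
\end{proof}

We apply the lemma at a general depth $k_n$ with $k_n/K\to\infty$ and $k_n\le M$. Put $\lambda:=(k_n/M)^{\alpha/2}$ and
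\begin{align}
\mu'_n:=\frac1{k_n}\sum_{h'_m\le1/4}\delta_{\lambda x'_m}.
\end{align}
Let $\mu_n$ be the same measure for $H_0$. On bounded ranges of $\lambda x$ the strengths tend to zero, so $x/t\to1$ and limits do not depend on $\rho$. Since $\lambda t_m=(k_n/m)^{\alpha/2}$, the finite measures $\min(x^4,1)\,\mu_n$ converge weakly to $\min(1,x^{-4})\,\nu_\alpha$.

The function $f_0(x)=(1-\sin x/x)^2$ has type $2$ and is comparable to $\min(x^4,1)$. For $L\ge2$, Lemma~\ref{lem:band} gives $\limsup\int f_0(x/L)\,d\mu'_n\le CL^{-2/\alpha}$. Thus the measures $\min(x^4,1)\,\mu'_n$ are bounded and tight. Along a subsequence, $x^4\mu'_n\to\nu$ with $\int(1+x^4)^{-1}d\nu<\infty$. Applying the lemma to a constant multiple of $(\lambda x)^4\varphi(\lambda x)$ gives
\begin{align}
\label{eq:limit}
\int\varphi\,d\nu=\int\varphi\,d\nu_\alpha\qquad\text{for all }\varphi\in\cB_b,\quad\text{provided }\lambda b\le2\text{ for large }n .
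\end{align}
For $k_n=M$ the measures $x^4\mu'_n$ and $\nu_{H'}$ have the same limits. This proves Theorem~\ref{thm:band}(a).

\subsection{Modes outside the band are invisible}
\label{sec:outside}
We prove Theorem~\ref{thm:band}(b). We switch off the old channels and switch on new ones, a small batch at a time. Meanwhile a sparse set of \emph{carrier} channels moves so as to cancel the low frequencies of the change. The power sums then barely move, and Lemma~\ref{lem:path} applies.

\emph{Step 1: constants.} By a diagonal argument it suffices to obtain $\TV\to0$ with the profile, and $\ell'/M$ where required, within any prescribed tolerance of the target. For $\lambda<1$, the measure defined by $\varphi\mapsto\lambda^{4-2/\alpha}\int\varphi(\lambda t)\,d\nu$ agrees with $\nu_\alpha$ on $\cB_{2/\lambda}$, and it approximates $\nu$ as $\lambda\to1$. We may thus assume that $\nu$ and $\nu_\alpha$ agree on $\cB_{b'}$ for some $b'>2$.

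Fix $b\in(2,b')$, $\rho<1$ and $\eps>0$ with $b\sqrt\rho/2\ge1+2\eps$. Put $Y:=\sqrt{\pi/\eps}$, $r:=\tanh^2(2Y/\sqrt\rho)$ and
\begin{align}
E(x):=e^{-\eps x^2/\Lambda},\qquad e_k(x):=\tanh^{2k}(x/\Lambda_\rho),\qquad \omega:=\Lambda_\rho^4\,e_2/E,\qquad G_k:=E\,e_{k-2}.
\end{align}
Then $(h/\rho)^k=e_k=\Lambda_\rho^{-4}\omega G_k$, $E(Y\Lambda)=K^{-2}$, and $\omega(x)/x^4\to1$ locally uniformly. Shifting the Fourier integral to the boundary of the strip~\eqref{eq:strip}, where $|e_{k-2}|=1$, gives $|\hat G_k(\xi)|\le C\sqrt\Lambda\,K^{\eps-|\xi|\sqrt\rho/2}$. Cutting the spectrum at $|\xi|=b$, we get, uniformly in $k\ge2$,
\begin{align}
\label{eq:high}
G_k=G_k^{\mathrm{low}}+G_k^{\mathrm{high}},\qquad \|G_k^{\mathrm{high}}\|_{C^1(\mathbb R)}\le C\sqrt\Lambda\,K^{-1-\eps}.
\end{align}

\emph{Step 2: the compensator.} Take a real $\psi\in\cB_{b'}$ with $\hat\psi=1$ on $[-b,b]$. For a compactly supported signed measure $\tau$ on $[0,\infty)$ put
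\begin{align}
\cL\tau(x):=\int[\psi(x-y)+\psi(x+y)]\,\tau(dy).
\end{align}
Let $\Pi$ be a smooth even function of period $\pi/b'$ and mean one that vanishes near zero. If $G$ is bounded and even with spectrum in $[-b,b]$, then
\begin{align}
\label{eq:reproduce}
\int_0^\infty G\,\Pi\,\cL\tau\,dx=\int_0^\infty G\,\cL\tau\,dx=\int G\,d\tau .
\end{align}
The first equality holds because $G\,\cL\tau$ has spectrum in $(-2b',2b')$ and so sees only the mean of $\Pi$.

Let $\eta$ be a smooth probability density supported in $(a,2a)$, and put $w_0:=\eta-\Pi\,\cL\eta$. By Eq.~\eqref{eq:reproduce}, $\int_0^\infty Gw_0\,dx=0$ for all such $G$. Fix $a$ so small that $\int_0^\infty x^{-4}w_0\,dx>0$. This is possible because the contribution of $\eta$ diverges as $a\to0$ and the other stays bounded. Fix $x_1>0$ such that $\Pi$ and $w_0$ vanish on $[0,x_1]$. Let $0\le\chi\le1$ be a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
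\begin{align}
w_\tau:=\chi\Bigl(\frac{x}{Y\Lambda}\Bigr)\bigl(\Pi\,\cL\tau-\kappa_\tau w_0\bigr),\qquad
\cC_\tau(x):=-\int_x^\infty\frac{w_\tau}{\omega}\,dy ,
\end{align}
with the number $\kappa_\tau$ chosen so that $\cC_\tau(0)=0$. Then $\cC_\tau$ is linear in $\tau$ and supported in $\mathcal I:=[x_1,2Y\Lambda]$. Write $\|f\|_*:=\sup_{x\ge0}(1+x)^8(|f|+|f'|)$. On $\mathcal I$, both $1/\omega$ and its derivative are $O(x^{-4})$, and $\int\chi(x/Y\Lambda)\,w_0/\omega\to\int x^{-4}w_0>0$. Hence
\begin{align}
\label{eq:Cbound}
|\kappa_\tau|+\|\cC_\tau\|_*+\|\cC_\tau'\|_*\le C\,\|\cL\tau\|_* .
\end{align}
Channel $m$ of $H_0$ sits where $\cN(x)=m/M$, with $\cN(x):=[\Lambda_\rho\tanh(x/\Lambda_\rho)]^{-2/\alpha}$. On $\mathcal I$ we have $-\cN'\ge c(1+x)^{-5}$ and $|\cN''|\le C|\cN'|$. So there is a constant $\delta>0$ such that
\begin{align}
\label{eq:delta}
\|\cL\tau\|_*\le\delta\quad\Longrightarrow\quad|\cC_\tau'|+|\cC_\tau''|\le\tfrac12|\cN'| .
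\end{align}

\emph{Step 3: the path.} Fix $x_0\in(0,x_1)$ with $\|\cL(\nu_\alpha1_{[0,x_0]})\|_*\le\delta/4$, and then a large integer $J$. The carriers are the channels of $H_0$ with $x\ge x_0$ whose rank is divisible by $J$.

Put $\chi_L:=\chi(\cdot/L)$. The even extension of $\nu-\nu_\alpha$ is tempered, and its Fourier transform vanishes on $(-b',b')$. As $L\to\infty$, $\hat\chi_L\to0$ in all Schwartz seminorms outside any neighbourhood of zero. The convolution of the two transforms therefore tends to zero with all derivatives on the support of $\hat\psi$. Thus $\|\cL(\chi_L(\nu-\nu_\alpha))\|_*\to0$. Fix $L\ge J$ so large that
\begin{align}
\nu_{\mathrm{old}}:=(1-\tfrac1J)\chi_L\nu_\alpha+\tfrac1J\nu_\alpha1_{[0,x_0]},\qquad
\nu_{\mathrm{new}}:=(1-\tfrac1J)\chi_L\nu
\end{align}
satisfy $\|\cL(\nu_{\mathrm{new}}-\nu_{\mathrm{old}})\|_*<\delta/(2J)$. If $\int t^{-4}d\nu=\infty$, move the mass of $\nu_{\mathrm{new}}$ on $[0,x_2]$ to the point $x_2$, with $0<x_2\le1/J$ small enough to keep this inequality.

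Choose a set of \emph{old} channels of $H_0$ with limiting profile $\nu_{\mathrm{old}}$. It consists of all non-carriers with $x\le L$ and a thinned set of those with $L<x\le2L$. Choose $(\int t^{-4}d\nu_{\mathrm{new}}+o(1))M$ \emph{new} channels at the quantiles of $t^{-4}\nu_{\mathrm{new}}$. Divide each set into $B$ batches by rank within the set, modulo $B$. During the time interval $s\in[i-1,i]$, decrease the strengths of old batch $i$ linearly to zero, and increase those of new batch $i$ linearly from zero to their chosen values. Let
\begin{align}
\tau_s:=\frac1M\sum_{\text{old and new}}\bigl[\omega(x_m(s))\,\delta_{x_m(s)}-\omega(x_m(0))\,\delta_{x_m(0)}\bigr].
\end{align}
The counting function of a batch is within one of $1/B$ times that of its set. Each batch therefore carries a fraction $1/B$ of the limiting profile, and
$\|\cL\tau_s-\frac sB\cL(\nu_{\mathrm{new}}-\nu_{\mathrm{old}})\|_*\le C/B+o(1)$,
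with $C$ independent of $B$. Fix $B$ so large that $1-1/B>\rho$ and $\|\cL\tau_s\|_*\le\delta/J$ for all $s$ and large $n$. From now on constants may depend on all these choices. Since $\omega=\Lambda^4h^2/E$ and both profiles have bounded mass,
\begin{align}
\label{eq:speed}
|\langle\dot\tau_s,G\rangle|\le C\|G\|_{C^1[0,2L+1]},\qquad\text{and hence}\qquad\|\cL\dot\tau_s\|_*\le C .
\end{align}
At time $s$ place carrier $m$ at the solution of
\begin{align}
\label{eq:carrier}
\cN(x)+J\,\cC_{\tau_s}(x)=m/M .
\end{align}
By Eq.~\eqref{eq:delta} applied to $J\tau_s$, the density $\varrho_s:=-\cN'-J\cC'_{\tau_s}$ is at least $|\cN'|/2$, so the solution is unique. Carriers outside $\mathcal I$ and all remaining channels stay fixed.

\emph{Step 4: the power sums.} Let $p_k$ be the sum of $(h/\rho)^k$ over the moving channels. By Eq.~\eqref{eq:carrier}, a carrier at $x$ contributes $\Phi(x):=J\,e_k'\,\cC_{\dot\tau_s}/\varrho_s$ to $\dot p_k$. On $\mathcal I$ we have $|e_k'|+|e_k''|\le Ck^2r^k/\Lambda$. By Eqs.~\eqref{eq:Cbound}, \eqref{eq:delta} and~\eqref{eq:speed}, $\int|\Phi'|\,dx\le Ck^2r^k/\Lambda$. The carriers have equal spacing $J/M$ in the variable $\cN+J\cC_{\tau_s}$. Up to an error of at most $\int|\Phi'|\,dx$, their total contribution is thus
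\begin{align}
\frac MJ\int\Phi\,\varrho_s\,dx=M\int e_k'\,\cC_{\dot\tau_s}\,dx=-\frac{M}{\Lambda_\rho^4}\int G_k\,w_{\dot\tau_s}\,dx .
\end{align}
Adding the old and new channels,
\begin{align}
\dot p_k=\frac{M}{\Lambda_\rho^4}\Bigl[\langle\dot\tau_s,G_k\rangle-\int_0^\infty G_k\,w_{\dot\tau_s}\,dx\Bigr]+O(k^2r^k/\Lambda).
\end{align}
Dropping the cutoff $\chi$ from $w_{\dot\tau_s}$ changes the bracket by $O(K^{-2})$. After that, $G_k^{\mathrm{low}}$ cancels exactly, by Eq.~\eqref{eq:reproduce} and the choice of $w_0$. By Eq.~\eqref{eq:high} the bracket is $O(\sqrt\Lambda\,K^{-1-\eps})$. It is also $O(kr^k)$, since everything is supported in $[0,2Y\Lambda]$. As $M\Lambda_\rho^{-4}\le CK$, we obtain uniformly in $s$
\begin{align}
\label{eq:pk}
\sum_{k\ge2}|\dot p_k|\le C\sum_{k\ge2}\min(K^{-\eps/2},\,Kkr^k)+C/\Lambda\longrightarrow0 .
\end{align}
Also $\sum_m|\dot h_m|=O(n+M)=O(n^2)$.

\emph{Step 5: the noise.} Define $\sigma(s)^2$ by keeping the total variance constant, and put $S:=1-\sigma^2$. By Eq.~\eqref{eq:sums}, the old channels have total variance $S+o(1)$, and the new ones have total variance $O(M\Lambda^{-2}/n)=o(1)$. Since $|J\cC_{\tau_s}|\le\cN/2$, the strengths of the moving carriers change by bounded factors, so their total variance is also $o(1)$. Hence $\sigma(s)^2=\sigma^2+sS/B+o(1)$. This is positive at $s=1,\dots,B$, so each integer time defines a hierarchy.

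If $\sigma$ is small, the noise required by Lemma~\ref{lem:path} is supplied by the waiting channels. During step $i$, the old batches $i+1,\dots,B$ are fixed and all their strengths are $o(1)$. By (G2), with high probability their column covariance $\sum v_mu_mu_m^T$ dominates $S_i\I$, for a deterministic $S_i\ge0$ with $S_i=(1-i/B)S+o(1)$. Up to an error $o(1)$ in total variation, their contribution to $\X$ is therefore Gaussian noise of variance $S_i$ plus an independent matrix. Make this replacement at both ends of the step. In between, the noise variance is $\sigma(s)^2+S_i\ge1-1/B-o(1)\ge\rho$. Apply Lemma~\ref{lem:path} with all fixed terms placed in $\mathbf A$. By Eq.~\eqref{eq:pk}, each of the $B$ steps changes the law by $o(1)$.

The final profile is asymptotically $\nu_\alpha-\nu_{\mathrm{old}}+\nu_{\mathrm{new}}$, up to a contribution of the carriers that is $O(1/J)$ on compact sets, with a constant independent of $J$. It approaches $\nu$ as $J\to\infty$. Apart from the new channels, only carriers and channels with $x>L$ remain. Their number is at most $(x_0^{-2/\alpha}/J+L^{-2/\alpha}+o(1))M$, and $x_0$ was chosen before $J$. This proves Theorem~\ref{thm:band}(b).

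\section{The bottom of the hierarchy: thresholds}
\label{sec:bottom}

\subsection{The certified dimension}
Theorem~\ref{thm:band} reduces the count of channels to minimising $\int t^{-4}d\nu$ over admissible measures. Put $\beta:=1-1/\alpha\in(-1,1)$, so that $\nu_\alpha=\frac2\alpha t^{2\beta+1}dt$. Let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_\beta$. We use the quadrature formula of Frappier and Olivier~\cite{frappier,grozev}. If $\beta>-1$ and $\varphi$ is even, entire of exponential type at most $2$, and $O(|t|^{-\gamma})$ on $\mathbb R$ for some $\gamma>2\beta+2$, then
\begin{align}
\label{eq:quad}
\int_0^\infty\varphi(t)\,t^{2\beta+1}dt=\sum_{k\ge1}\frac{2j_k^{2\beta}}{J_\beta'(j_k)^2}\,\varphi(j_k).
\end{align}
In particular $\nu_*:=\frac4\alpha\sum_kj_k^{2\beta}J'_\beta(j_k)^{-2}\delta_{j_k}$ is admissible.

\begin{lemma}
\label{lem:extremal}
The minimum of $\int t^{-4}d\nu$ over admissible measures is $4^\beta\Gamma(\beta+1)^2/(2\beta+2)=D/M$. It is attained at $\nu_*$.
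\end{lemma}

\begin{proof}
Put $a:=1/(2\beta+2)$, $A:=2^\beta\Gamma(\beta+1)$ and
\begin{align}
f(t):=1-A^2\,t^{-2\beta}J_\beta(t)^2\,(1+at^2).
\end{align}
This function is even and entire of type $2$. It satisfies $f\le1$ and $f(j_k)=1$. It is $O(t^4)$ at zero and $O(1+t^{1-2\beta})$ at infinity. Equation~\eqref{eq:quad} applies to $f/t^4$ and gives $\int t^{-4}d\nu_*=\int ft^{-4}d\nu_\alpha$.

Take $\theta\in\cB_1$ with $0\le\theta\le1=\theta(0)$. The function $\varphi_\eps(t):=t^{-4}f((1-\eps)t)\,\theta(\eps t)$ belongs to $\cB_2$ and is at most $t^{-4}$. For admissible $\nu$, dominated convergence as $\eps\to0$ gives
\begin{align}
\int t^{-4}d\nu\ge\int\varphi_\eps\,d\nu=\int\varphi_\eps\,d\nu_\alpha\longrightarrow\int ft^{-4}d\nu_\alpha .
\end{align}
So $\nu_*$ is a minimiser. The relations $(t^{-\beta}J_\beta)'=-t^{-\beta}J_{\beta+1}$ and $J_{\beta+1}=at(J_\beta+J_{\beta+2})$ give
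$f'=2aA^2t^{2-2\beta}J_\beta\,(J_{\beta+1}+J_{\beta+2}/t)$. Integrating by parts,
\begin{align}
\int ft^{-4}d\nu_\alpha=\int_0^\infty f'\,t^{2\beta-2}dt
=2aA^2\Bigl[\int_0^\infty J_\beta J_{\beta+1}\,dt+\int_0^\infty J_\beta J_{\beta+2}\,\frac{dt}{t}\Bigr].
\end{align}
For $\beta>-1$ these Weber--Schafheitlin integrals equal $1/2$ and $0$~\cite{watson}. The minimum is $aA^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The converse is Theorem~\ref{thm:band}(b) with $\nu=\nu_*$. If the first claim failed, some hierarchies with $\ell'\le(1-\eps)D$ would be accepted along a subsequence. Their profiles would have an admissible limit $\nu$. Lower semicontinuity gives $\int t^{-4}d\nu\le\liminf\ell'/M\le(1-\eps)D/M$, which contradicts Lemma~\ref{lem:extremal}.
\end{proof}

\subsection{Resolution rank by rank}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For the first claim it suffices to show that $h'_{k_n}/h_{k_n}\to1$ whenever $H'$ is accepted and $k_n=o(M)$. After passing to a subsequence there are three cases.

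Suppose $k_n/K\to\infty$. In Sec.~\ref{sec:inside} we now have $\lambda\to0$, so Eq.~\eqref{eq:limit} holds for every $b$, and $\nu=\nu_\alpha$. By tightness and Eq.~\eqref{eq:apriori}, $\#\{m:\lambda t'_m>t\}/k_n\to t^{-2/\alpha}$ for all $t>0$. Hence $\lambda t'_{k_n}\to1=\lambda t_{k_n}$.

Suppose $k_n/K$ has a finite positive limit. The measures $K^{-1}\sum_m\frac{h_m'^2}{1+h_m'^2}\delta_{h'_m}$ on $[0,\infty]$ are bounded by Eq.~\eqref{eq:apriori}. By Eqs.~\eqref{eq:key} and~\eqref{eq:poisson}, any weak limit has the same Poisson integral on an open set as the limit for $H_0$. The two limits are therefore equal. So $\#\{m:h'_m>h\}/K\to h^{-1/\alpha}$ for all $h>0$, which gives the claim.

Suppose $k_n=o(K)$. The previous case gives $h'_{\lfloor K\rfloor}\to1$. By Lemma~\ref{lem:sv}(b), some matrix satisfies Eq.~\eqref{eq:sv} for both $H'$ and $H_0$. Since $h_{k_n}\to\infty$ and $K=o(n)$, the claim follows.

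For the converse take the hierarchies of Theorem~\ref{thm:band}(b) with $\nu=\nu_*$. Fix a gap $(j_k,j_{k+1})$ so far out that the channels of $H_0$ with $t_m$ in it have rank at most $m_n$. Its middle third contains at least $cM$ of them, for some $c>0$. Its middle half contains only $o(M)$ channels of $H'$. So for one of these ranks $|t'_m/t_m-1|$ exceeds a positive constant.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Inverting Eq.~\eqref{eq:D} answers the design question raised in~\cite{fleig}. Under Eq.~\eqref{eq:assume}, and in the original units, the size of the experiment needed to prove the existence of $D$ latent features is
\begin{align}
\sqrt{NT}=(1+o(1))\,\frac{\pi^2\sigma_*^2}{c_\alpha^{\alpha}}\,\frac{D^\alpha}{\log^2D}.
\end{align}
Bringing the $D$-th feature above the BBP threshold would instead require $\sqrt{NT}=\sigma_*^2D^\alpha$. For Zipf's law, $\alpha=1$, we have $D=2K\log^2K/\pi^2$. Without noise and with $\ell=n^a$, $a>1$, this is asymptotically $2n\log n/(\pi^2(a-1))$, so the matrix certifies more features than it has singular values.

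Refuting one specified alternative is much easier than certifying the power law. Let $H'$ be the power law cut off at a rank $m\in[K,\ell/2]$, with any noise level. By Eqs.~\eqref{eq:key} and~\eqref{eq:poisson}, the test rejects it whenever $K^{2\alpha}m^{1-2\alpha}\gg\log K$. For Zipf's law this reaches almost to rank $K^2$. Yet a hierarchy with about $D$ features, clustered at the zeros of a Bessel function, is indistinguishable from the full power law. A parametric fit that reports more than $D$ features thus relies on its assumed form.

The theorems are asymptotic in $\log K$, and we give no finite-size corrections. They assume Gaussian factors and isotropic noise. The range $\alpha\le1/2$ is not covered, because there the deepest channels dominate the second power sum. Neither is the sharp constant when $K$ is of order $n$, as in the noiseless model with $\alpha>1$. In that model, if $\ell\ge n^{1+c_0}$, one can add artificial noise so that $K/n\to0$ arbitrarily slowly. Theorem~\ref{thm:rank} then verifies the power law down to any rank $o(n\log^{2/\alpha}n)$. The exact threshold there remains open.

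\appendix
\section{Deterministic equivalents with an error of order one}
\label{app:sce}
We prove Lemma~\ref{lem:sce} by the leave-one-out method of~\cite{silverstein}, applied twice. We write $O_P(1)$ for a quantity bounded in probability.

\subsection{One coloured Wishart matrix}
Let $\mathbf Y=a\I+p^{-1}\sum_ic_i\xi_i\xi_i^T$, with $a,c_i\ge0$ and independent standard Gaussian $\xi_i\in\mathbb R^p$. Suppose that $a+p^{-1}\sum c_i\le C_0$ after at most $p/4$ terms are deleted. For $z$ in a compact set $\mathcal Z\subset\mathbb C\setminus\mathbb R$ put
\begin{align}
g:=\frac1p\tr(\mathbf Y+z)^{-1},\qquad f_i(g):=\frac{c_ig}{1+c_ig},\qquad
\mathcal E:=p\,[1-(z+a)g]-\sum_if_i(g).
\end{align}
We claim that $\E\sup_{\mathcal Z}|\mathcal E|\le C$, and that $c\le|\mathrm{Im}\,g|\le|g|\le C$ on $\mathcal Z$ with high probability. The constants depend only on $C_0$ and $\mathcal Z$.

Let $\mathbf G_i$ be the resolvent without term $i$, and put $g_i=p^{-1}\tr\mathbf G_i$ and $q_i=p^{-1}\xi_i^T\mathbf G_i\xi_i$. With primes denoting $\partial_z$, the Sherman--Morrison formula gives
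\begin{align}
\label{eq:SM}
\mathcal E=\sum_i[f_i(q_i)-f_i(g)],\qquad p(g-g_i)=\frac{c_iq_i'}{1+c_iq_i},\qquad p|g-g_i|\le\frac1{|\mathrm{Im}\,z|}.
\end{align}
Given $\mathbf G_i$, the differences $q_i-g_i$ and $q_i'-g_i'$ are centred and are $O(p^{-1/2})$ in every $L^k$. The numbers $g,g_i,q_i$ lie in the sector spanned by $1$ and $1/z$, on which $|1+c_iw|\ge c(1+c_i|w|)$.

Let $S$ be the normalised trace of $\mathbf Y$ without the deleted terms. It has bounded moments of all orders, and $S\le2C_0$ with high probability. At least half of the eigenvalues of $\mathbf Y$ are at most $4S$, and removing a term only lowers them. Thus $|\mathrm{Im}\,g|$ and $|\mathrm{Im}\,g_i|$ are at least $c(1+S)^{-2}$, which proves the second claim. With $\gamma_i:=\min(c_i,1)$ it also gives
\begin{align}
\label{eq:gamma}
\frac{c_i}{|1+c_ig|}+\frac{c_i}{|1+c_ig_i|}\le C\gamma_i(1+S)^2,\qquad \sum_i\gamma_i\le Cp .
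\end{align}
In the identity
\begin{align}
f_i(q_i)-f_i(g_i)=\frac{c_i(q_i-g_i)}{(1+c_ig_i)^2}-\frac{c_i^2(q_i-g_i)^2}{(1+c_ig_i)^2(1+c_iq_i)},
\end{align}
the first term has mean zero and the second has mean $O(\gamma_i/p)$. Also $\E|f_i(g_i)-f_i(g)|\le C\gamma_i/p$. Hence $|\E\mathcal E|\le C$. Next, by Eq.~\eqref{eq:SM},
\begin{align}
pg-pg_i-\frac{c_ig_i'}{1+c_ig_i}=\frac{c_i}{1+c_ig_i}\bigl[q_i'-g_i'-p(g-g_i)(q_i-g_i)\bigr].
\end{align}
This is $O(\gamma_ip^{-1/2})$ in $L^2$, and the terms subtracted from $pg$ do not depend on $\xi_i$. The Efron--Stein inequality gives $\operatorname{Var}(pg)\le C$. For an independent copy, marked by a tilde, Eq.~\eqref{eq:gamma} gives $|\mathcal E-\tilde{\mathcal E}|\le Cp(1+S)^2|g-\tilde g|$. Therefore $\E|\mathcal E|\le|\E\mathcal E|+\E|\mathcal E-\tilde{\mathcal E}|\le C$. Since $\mathcal E$ is analytic, the mean value property on a slightly larger compact set bounds the supremum.

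\subsection{The data matrix}
Let $H'$ be tame, let $\mathbf C$ be the column covariance from the proof of Lemma~\ref{lem:sv}, and let $c_i$ be its eigenvalues. Given $\mathbf C$, the matrix $\X^T\X/N$ has the law of $\mathbf Y$ with $p=N$ and $a=0$. The sum of the $c_i$ beyond the largest $j$ is at most $T\sigma'^2+\sum_{m>j}v'_m|u_m|^2$, which is $O(n)$ with high probability. Apply the claim conditionally, at the spectral parameter $nz/N$. Then $g=(N-d)/(nz)$, and with high probability $\kappa:=1/g$ lies in a fixed compact subset of the lower half-plane. Uniformly on $\mathcal Z$,
\begin{align}
d=d_{\mathbf C}(\kappa)+O_P(1),\qquad d_{\mathbf C}(\kappa):=\tr\mathbf C(\mathbf C+\kappa)^{-1}.
\end{align}
Now apply the claim to $\mathbf C$ itself, with $p=T$, $a=\sigma'^2$ and weights $Tv'_m$. Uniformly for $\kappa$ in that compact set,
\begin{align}
d_{\mathbf C}(\kappa)=\Psi_{H'}(\zeta_{\mathbf C})+O_P(1),\qquad
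\zeta_{\mathbf C}:=\frac1n\tr(\mathbf C+\kappa)^{-1}=\frac{T-d_{\mathbf C}(\kappa)}{n\kappa},
\end{align}
and with high probability $\zeta_{\mathbf C}$ lies in a fixed compact subset of the upper half-plane. Finally, $\hat\zeta=(T-d)/(n\kappa)=\zeta_{\mathbf C}+O_P(1/n)$. By tameness, the derivative of $\Psi_{H'}$ is $O(n)$ on compact subsets of the upper half-plane. This proves Lemma~\ref{lem:sce}.

\end{document}
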